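# Spatially clustered coefficients via one fixed chain that is nearly optimal on every graph

Claude

*Autonomous unpublished manuscript*

**Keywords:** Contiguous partition; Chain graph; Varying coefficient regression; Minimax rate; Spatial variable selection

## Abstract

Spatially clustered coefficient models take each covariate effect to be constant on a few connected regions of a known graph. The graph is often replaced by a chain for speed. Chains learned from a pilot estimate have been proposed so that the error depends on the number of regions rather than on their shapes. It is shown that, in the worst case over shapes, learning the chain gains at most logarithmic factors. For every connected graph on $n$ vertices, one chain is constructed in polynomial time and without data. For all $R\ge2$, every partition into at most $R$ connected parts cuts it at most $(\log n)^{O(1)}H_R$ times, where $H_R$ is the logarithm of the number of such partitions. No chain improves this bound by more than a polylogarithmic factor. For regression, assume Gaussian errors, a spatially varying intercept, and a bounded number of relevant covariates among polynomially many. Then segmentation along the chain attains the minimax prediction rate, up to a polylogarithmic factor, in polynomial time, on every graph and for every design. Coefficient estimation and variable selection are treated for sub-Gaussian random designs. The powers of $\log n$ are large, so the contribution is theoretical.

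## 1. Introduction

The effect of a covariate on a spatial response often changes abruptly between regions. With one observation at each of $n$ locations, this is described by the varying coefficient model

$$y_i=\mathbf x_i^T\mathbf b_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\mathbf x_i,\mathbf b_i\in\mathbb R^p$ and the locations are the vertices of a graph. In the spatially clustered coefficient model, each covariate divides the graph into a few connected clusters on which its coefficient is constant (Li and Sang, 2019; Luo et al., 2021). A main attraction of the model is that the clusters may have any shape. Two questions follow. What does this freedom cost statistically? And can the best possible accuracy be reached by an efficient computation?

Firstly, the efficient methods available for general graphs have guarantees in terms of the size of the cluster boundaries. This is true of the graph fused lasso (Hütter and Rigollet, 2016), spanning tree wavelets (Sharpnack et al., 2013), and approximate $\ell_0$ penalization (Fan and Guan, 2018). Padilla et al. (2018) reduce the graph to a chain by depth-first search (DFS), which at most doubles the number of cut edges. However, boundary size can exceed the statistical complexity of connected clusters by a factor of almost $n$ (Section 5). Model selection over all connected partitions avoids this loss (Birgé and Massart, 2001), but it is intractable. Even deciding whether two given vertex sets can be separated into two connected clusters is NP-complete (van 't Hof et al., 2009).

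Secondly, Zhong et al. (2023) propose to learn a chain for each covariate from an initial estimator, and combine fusion along these chains with variable selection. They show that if the initial estimator is consistent, a coefficient with $R$ clusters eventually cuts its chain at most $2(R-1)$ times. This raises the prospect of an error that depends on $R$ alone. It leaves open what a chain can achieve when no accurate pilot is given, and whether an adaptive chain, or the full graph, can do better.

We answer these questions on every graph, up to logarithmic factors. Let $H_R$ be the logarithm of the number of partitions into at most $R$ connected clusters. By counting, every chain is cut at least about $H_R/\log n$ times by one of them. Our main result constructs, in polynomial time and from the graph alone, a chain that is never cut more than $(\log n)^{O(1)}H_R$ times, for all $R$ at once.

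With Gaussian errors, a varying intercept, polynomially many covariates and a bounded number of relevant ones, one-dimensional segmentation along this chain is then nearly minimax. To our knowledge, no polynomial-time estimator was previously known to be nearly minimax for connected clusters on all graphs, even without covariates.

Orderings that are crossed few times by every member of a set family are classical in computational geometry (Chazelle and Welzl, 1989; see Dreier and Kuske, 2026, for recent algorithms). For general families, the counting bound is far from attainable. A square lattice has fewer than $2\sqrt n$ horizontal and vertical splits, yet every ordering is cut at least about $\sqrt n/2$ times by one of them. Our theorem therefore rests on a special property of connectivity: a long boundary either runs through narrow corridors or can be rearranged in exponentially many ways.

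Section 2 describes the chain and the estimators, and Section 3 gives the algorithm. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the appendices.

## 2. Methodology

### 2.1. Contiguous clustered coefficients

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, and put $L=\lceil\log_2(2n)\rceil$. The letters $c,C$ denote positive absolute constants. We write $a\preceq b$ if $a\le L^Cb$.

A partition of $V$ is *contiguous* if each of its clusters induces a connected subgraph. A contiguous partition with two clusters is a *bond*. For $2\le R\le n$, let $\mathcal P_R$ be the set of contiguous partitions with at most $R$ clusters, and define

$$H_R=\log_2|\mathcal P_R|.$$

Deleting any subset of $R-1$ fixed edges of a spanning tree gives a member of $\mathcal P_R$. Conversely, a spanning tree on the clusters expresses any member as the common refinement of at most $R-1$ bonds. Hence

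$$\max(R-1,H_2)\le H_R\le(R-1)H_2.\tag{2}$$

The *boundary* $\partial\pi$ of a partition $\pi$ consists of the vertices that have a neighbor in another cluster. A *chain* is an ordering of $V$, and its *links* are the consecutive pairs. As in a DFS chain, links need not be edges of $G$. We write $\operatorname{cut}(\pi)$ for the number of links whose ends lie in different clusters.

### 2.2. The selection of the chain

The chain is assembled from a hierarchy of regions that have few neighbors. Inside each region, it keeps together the vertices that stay in one cluster whenever connectivity leaves no choice.

#### 2.2.1. Regions

A *separation* is a pair $(V_1,V_2)$ with union $V$ and no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. Call a vertex set *unbreakable* if, for every separation with $|V_1\cap V_2|\le10$, one of $V_1,V_2$ contains at most 10 of its vertices. Cygan et al. (2021, Theorem 1.2 with $k=10$) compute in polynomial time a tree decomposition of $G$ whose bags are unbreakable and whose adjacent bags share at most 10 vertices.

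We rebalance this decomposition in a standard way (cf. Bodlaender and Hagerup, 1998). A *region* $W$ comes with a subtree $\tau$ of the decomposition tree that has at most three outgoing edges. The set $W$ is a component of the subgraph induced by the vertices whose bags all lie in $\tau$. The root region is $V$, with the whole tree.

To divide a region, choose a node of $\tau$. Take the median of the ends in $\tau$ of the outgoing edges if there are three, and a centroid otherwise. Let $\beta(W)$ be the intersection of $W$ with the bag of this node. The *children* of $W$ are the components of $W\setminus\beta(W)$. Each child is paired with the component of $\tau$ minus the chosen node that contains its bags.

A median step leaves at most two outgoing edges, and a centroid step halves $\tau$. The hierarchy thus has the following properties.

- Its depth is $O(L)$, and regions of equal depth are disjoint and nonadjacent.
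- The set $N(W)$ of outside neighbors of $W$ has at most 30 elements.
- The set $\beta(W)$ is unbreakable.

The *units* of $W$ are its children and the single vertices of $\beta(W)$.

#### 2.2.2. Types

Let $G_W$ be the graph on $W\cup N(W)$ formed by the edges with an end in $W$. A *pattern* is a partition of $N(W)$. A *completion* of a pattern is a contiguous partition of $G_W$ in which each cluster meets $N(W)$ in exactly one part of the pattern. A pattern is *rigid* if it has exactly one completion.

Two vertices of $W$ have the same *type* if no completion of a rigid pattern separates them. Since $|N(W)|\le30$, the number of types is at most an absolute constant $T$. The root has one type. Lemma 1 in Appendix A shows that vertices of the same type in a child of $W$ also have the same type in $W$.

### 2.3. Estimators on the chain

Let $\mathbf B=(\mathbf b_1,\dots,\mathbf b_n)^T$ have columns $\mathbf B_j$. Let $m(\mathbf B)$ be one plus the number of links across which the row $\mathbf b_i$ changes. Given a sparsity bound $s\le p$, the first estimator is

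$$\hat{\mathbf B}\in\operatorname*{argmin}_{\mathbf B:\ \#\{j:\mathbf B_j\ne0\}\le s}\ \sum_{i=1}^n(y_i-\mathbf x_i^T\mathbf b_i)^2+\lambda_1m(\mathbf B).\tag{3}$$

The second estimator is convex. Split the chain recursively into halves, as evenly as possible, and let $\Psi$ be the resulting orthonormal Haar basis of $\mathbb R^n$. Put $\hat{\boldsymbol\Sigma}=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$ and $\mathbf z_\psi=\sum_i\psi_iy_i\mathbf x_i$ for $\psi\in\Psi$. Define

$$\tilde{\boldsymbol\theta}_\psi\in\operatorname*{argmin}_{\boldsymbol\theta\in\mathbb R^p}\ \tfrac12\boldsymbol\theta^T\hat{\boldsymbol\Sigma}\boldsymbol\theta-\mathbf z_\psi^T\boldsymbol\theta+\lambda_2\|\boldsymbol\theta\|_1,\qquad\tilde{\mathbf B}=\sum_{\psi\in\Psi}\psi\,\tilde{\boldsymbol\theta}_\psi^T.\tag{4}$$

## 3. Algorithm

**Algorithm 1** (Fixed chain).

**Input:** the graph $G$.

1. Compute the regions and their types.
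2. For each region $W$, from the deepest to the root:
   - Contract the children in $G[W]$, take a spanning tree on the units, and list the units in DFS order.
   - Replace each child by its previously built lists, one per type. Call these lists, and the single vertices of $\beta(W)$, the *pieces* of $W$.
   - For each type of $W$, concatenate the pieces of that type in their current order.

**Output:** the single list of the root.

**Overall computational complexity.** To find the types, we test whether a pattern has a completion that puts a given vertex with a given part. Since $G_W$ is connected, this asks for disjoint connected subgraphs containing prescribed disjoint sets of total size at most 31. With a bounded number of prescribed vertices, that problem is solvable in polynomial time (Robertson and Seymour, 1995). A pattern is rigid exactly when every vertex of $W$ has a single feasible part. Algorithm 1 is therefore deterministic and polynomial in $n$.

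For each set of $s$ covariates, (3) is a one-dimensional segmented regression, solved by dynamic programming over $O(n^2)$ intervals. Its total cost is $p^s$ times a polynomial. Estimator (4) solves $n$ ordinary lasso problems and takes polynomial time for all $s$.

## 4. Theorems

We first give the guarantee for the chain. Theorems 2 and 3 turn it into error bounds, and Theorem 4 gives a lower bound that applies to all estimators.

**Theorem 1.** *For every connected graph $G$, the chain of Algorithm 1 satisfies*

$$\operatorname{cut}(\pi)\le\min\{L^CH_R,\ CL\,|\partial\pi|\}\qquad\text{for all }2\le R\le n\text{ and }\pi\in\mathcal P_R.$$

*Conversely, for every chain and every $2\le R\le n$, some $\pi\in\mathcal P_R$ has $\operatorname{cut}(\pi)\ge H_R/(2L)$.*

The second term in the minimum shows that the chain also retains the DFS guarantee for short boundaries, up to one logarithm.

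The main step is the following structural result. Given a bond with boundary $\partial$, call a path $P$ *narrow* if the following holds for every inner vertex $v$ of $P$ that lies in $\partial$: some set of at most 10 vertices meets every path of $G$ joining the two components of $P-v$. A single vertex counts as a narrow path.

**Proposition 1.** *The boundary of every bond is covered by $\preceq H_2$ vertex-disjoint narrow paths.*

For the regression results we use two assumptions.

**Assumption 1.** *The errors are independent $\mathcal N(0,\sigma^2)$ variables. The set $\mathcal J=\{j:\mathbf B_j\ne0\}$ has between 1 and $s$ elements. For $j\in\mathcal J$, the column $\mathbf B_j$ is constant on the clusters of some $\pi_j\in\mathcal P_{R_j}$, where $2\le R_j\le n$.*

**Assumption 2.** *The $\mathbf x_i$ are i.i.d. and independent of the errors. For some $\nu\ge1$, the smallest eigenvalue of $E\mathbf x_i\mathbf x_i^T$ is at least $1/\nu$, and $\mathbf x_i^T\mathbf v$ has sub-Gaussian norm at most $\nu$ for every unit vector $\mathbf v$. The matrix $\mathbf B$ is nonrandom, with $\max_i\|\mathbf b_i\|_2\le M$.*

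Each covariate has its own partition. No condition is placed on the shapes or sizes of the clusters, or on the gaps between their values. Put

$$\Delta=\sum_{j\in\mathcal J}\min\{H_{R_j},\ 1+|\partial\pi_j|\}.$$

**Theorem 2.** *Under Assumption 1, take $\lambda_1=26\sigma^2s\log(2np)$. For every fixed design, with probability at least $1-1/(np)$,*

$$\frac1n\sum_{i=1}^n\{\mathbf x_i^T(\hat{\mathbf b}_i-\mathbf b_i)\}^2\le L^C\,\frac{\sigma^2s\log(2p)\,\Delta}{n}.$$

**Theorem 3.** *There are constants $C_\nu,C_\nu',c_\nu>0$, depending only on $\nu$, with the following property. Under Assumptions 1 and 2, let $n\ge C_\nu s\log(2p)$ and $\lambda_2=C_\nu(\sigma+M)\log(2np)$. With probability at least $1-1/(np)-2e^{-c_\nu n}$,*

$$\|\tilde{\mathbf B}-\mathbf B\|_F^2\le C_\nu'L^C(\sigma+M)^2\log^2(2p)\,\Delta.$$

*Let $\delta>0$ have square at least this bound, and suppose that $\min_{j\in\mathcal J}\|\mathbf B_j\|_2>2\delta$. Then, on the same event, $\{j:\|\tilde{\mathbf B}_j\|_2>\delta\}=\mathcal J$.*

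**Theorem 4.** *Suppose that the errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design, and that $x_{i1}=1$ for all $i$. Let $2\le R\le n$ and $M>0$. Consider the matrices $\mathbf B$ whose only nonzero column is the first, where that column is bounded by $M$ and constant on the clusters of a member of $\mathcal P_R$. For every estimator $\check{\mathbf B}$, one of these matrices gives*

$$\frac1n\sum_{i=1}^n\{\mathbf x_i^T(\check{\mathbf b}_i-\mathbf b_i)\}^2\ge\frac{c\min(\sigma,M)^2H_R}{L^3\,n}$$

*with probability at least $c$. The same statement holds for the loss $\|\check{\mathbf B}-\mathbf B\|_F^2/n$.*

Given Theorem 1, these three results follow by standard statistical arguments. Together with (2), they yield the following.

**Corollary 1.** *Let $s$ be bounded, let $p$ be at most polynomial in $n$, and let the first covariate be the intercept. Consider the class of Assumption 1 with all $R_j=R$. On every connected graph, the following hold up to powers of $\log n$, with rates understood in probability.*

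*(i) For every fixed design, the minimax prediction rate is $\sigma^2H_R/n$. Estimator (3) attains it in polynomial time without knowing $R$.*

*(ii) Under Assumption 2, with $\nu$ bounded, $M\asymp\sigma$ and $n$ large, the same rate is minimax for $\|\cdot\|_F^2/n$. Estimator (4) attains it.*

*(iii) The prediction rate $\sigma^2R/n$ is attainable for all $R$ if and only if $H_2$ is polylogarithmic in $n$. In that case the fixed chain attains it.*

## 5. Examples

**Outerplanar graphs.** The vertices can be placed on a circle so that no two edges cross. Each side of a bond is then an arc, so $H_2\le2\log_2n$ and the rate is $\sigma^2R/n$ up to logarithms. This class includes trees and the $2\times m$ lattice.

On that lattice, the two rows form a bond that cuts $m=n/2$ edges. The DFS chain that snakes through the columns is also cut $m$ times. Bounds based on cut edges therefore do not even give consistency, whereas Theorem 2 gives a nearly parametric rate.

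**Slightly wider strips.** In the $3\times m$ lattice, put the top and bottom rows in different clusters. Each middle vertex may join either one, so $H_2\ge n/3$. Bounded degree and bounded treewidth thus do not determine the rate.

**Square lattices.** In the $m\times m$ lattice, attach the interiors of rows $1,5,9,\dots$ to the left column and those of rows $3,7,11,\dots$ to the right column. Each vertex between two such rows may join either side, so $H_2\asymp n$.

By Theorem 4, no estimator has a polynomial rate uniformly over two connected clusters. In particular, no choice of pilot lets adaptive chains achieve a rate governed by $R$ alone, uniformly over shapes. If the boundaries have $O(\sqrt n)$ vertices, Theorem 2 gives the rate $n^{-1/2}$ up to logarithms, in the setting of Corollary 1.

## 6. Discussion

One chain, computed before any response is observed, represents all contiguous partitions of a graph almost as economically as counting permits. Several limitations remain.

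First, the exponent of $L$ and the constant $T$ are very large, and Algorithm 1 calls on graph minor algorithms. It is not intended for practical use. Second, the fitted coefficients are piecewise constant along the chain, but their level sets need not be connected in $G$. Third, the bounds are not shown to be sharp when $s$ grows, and the tuning parameters use $\sigma$ together with $s$ or $M$.

Finally, our optimality is of the worst-case kind. Adaptive chains can still help when the signal is strong or the shapes are restricted.

## Appendix A. Proof of Theorem 1

This appendix assumes Proposition 1, which is proved in Appendix B.

The *trace* of a contiguous partition $\pi$ on a region $W$ is the partition of $G_W$ into the components left after deleting the edges between clusters. Call $W$ *settled* if the trace is the completion of a rigid pattern.

**Lemma 1.** *(a) For $\pi\in\mathcal P_R$, at most $3H_R$ regions of each depth are unsettled.*

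*(b) Vertices of the same type in a child $W'$ of $W$ have the same type in $W$.*

*Proof.* Suppose that no cluster is contained in $W$. Then every part of the trace meets $N(W)$, so the trace completes some pattern.

If this pattern has a second completion, assign each part of that completion to the cluster containing its vertices in $N(W)$. The clusters remain connected, because the same connections among the vertices of $N(W)$ are available. Moreover, some vertex of $W$ changes cluster. Otherwise each new part would be a connected subset of one cluster, hence contained in the corresponding part of the trace, and the two completions would coincide.

Regions of equal depth are disjoint and nonadjacent, so these changes can be made independently. Changes in $k$ regions produce $2^k$ members of $\mathcal P_R$, and thus $k\le H_R$. At most $R\le2H_R$ further regions contain a whole cluster. This proves (a).

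For (b), apply the same substitution within $G_W$ to the completion of a rigid pattern of $W$. None of its clusters lies in $W'$. Its trace on $W'$ must complete a rigid pattern, since otherwise the pattern of $W$ would have a second completion. So it does not separate vertices of the same type in $W'$. ∎

Fix $\pi\in\mathcal P_R$, and let $u(W)$ be the number of units of $W$ that meet $\partial\pi$. Every link of the final chain is created by a concatenation at exactly one region. A link created at a settled region joins vertices of one type, so it is not cut.

**Links created at an unsettled region.** In the spanning tree on the units, delete all edges at children that meet $\partial\pi$. Also delete all edges that join vertices of $\beta(W)$ in different clusters. At most $31u(W)$ edges are deleted. Each remaining component either is a single child meeting $\partial\pi$ or lies within one cluster.

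A DFS traverses each edge twice, so its order changes component at most $62u(W)$ times. List the first and last vertices of all pieces in order. This sequence changes cluster at most $(62+2T)u(W)$ times, and so does its subsequence for any one type. Therefore

$$\operatorname{cut}(\pi)\le C\sum_{W\text{ unsettled}}u(W).\tag{5}$$

Each depth contributes at most $|\partial\pi|$ to the sum, which gives the bound $CL|\partial\pi|$.

**Each depth contributes $\preceq H_R$.** In the unsettled regions of a fixed depth, mark one boundary vertex in each unit that has one. We may assume that some vertex is marked. By averaging, the clusters can be colored red and blue so that at least half of the marked vertices have a neighbor of the opposite color. Keep only these marks.

Add at most $R-2$ edges to make each color connected, and call the new graph $G^+$. Any member of $\mathcal P_2(G^+)$ falls into at most $R$ connected sets in $G$. Hence

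$$H_2(G^+)\le H_R+R\le3H_R.$$

Apply Proposition 1 in $G^+$, and cut the resulting paths at the added edges. This gives $t\preceq H_R$ disjoint paths of $G$ that cover the marks and retain the separation property of narrow paths.

A path meeting $W$ either lies in $W$ or contains a vertex of $N(W)$. By Lemma 1, there are at most $t+90H_R$ intersecting pairs of a path and an unsettled region. We show that each pair contains at most 164 marks.

Suppose that a path $P$ has at least 165 marks in $W$, and let $v$ be the 83rd. A subpath between marks in different units contains a vertex of $\beta(W)\cup N(W)$. Each component of $P-v$ contains 41 disjoint such subpaths, and hence at least 11 vertices of $\beta(W)$. At most 10 vertices separate the two components. This contradicts the unbreakability of $\beta(W)$.

Summing (5) over the $O(L)$ depths proves the upper bound.

**The converse.** Suppose that a chain has at most $\chi$ cuts for every member of $\mathcal P_R$. A partition is specified by $\chi$ entries, each of which is blank or gives a cut position and the label of the next cluster. Thus $|\mathcal P_R|\le n^{2\chi}$. ∎

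## Appendix B. Proof of Proposition 1

Fix a bond with boundary $\partial$, call its sides red and blue, and put $h=H_2\ge1$. All statements below also hold with the colors exchanged.

Suppose that $U_1,U_2,F_1,\dots,F_k$ are disjoint nonempty connected sets, and that each $F_i$ is adjacent to both $U_1$ and $U_2$. We then call the $F_i$ *free*. In this situation

$$k\le h.\tag{6}$$

Indeed, the sets can be enlarged until they cover $V$, and each $F_i$ can then join either side of a bond.

### B.1. Reduction to two trees

Divide each side into connected cells $A_v$, $v\in\partial$, with $A_v\cap\partial=\{v\}$. Contracting the cells gives a simple graph $\bar G$ on $\partial$. Distinct bonds of $\bar G$ give distinct bonds of $G$, so (6) applies in $\bar G$. Call the red–blue edges *rungs*. Every vertex has a rung.

Fix a spanning tree of each side of $\bar G$. In any such tree with at least three vertices, the leaves are free. So every such tree has at most $h+2$ leaves. A connected graph on at least two vertices, of which $q$ have degree other than two, has a spanning tree with at least $(q-2)/4+2$ leaves (Bankevich and Karpov, 2012, Theorem 1). Consequently, only $O(h)$ vertices have degree other than two within their side or within their tree. Call these vertices *irregular*.

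Call any other vertex $v$ *bypassed* if some component of $A_v-v$ is adjacent to both neighboring cells on its side. The rest of $A_v$ can then change color, and both sides stay connected. These changes are independent for vertices that are nonadjacent in one tree. Hence at most $4h$ vertices are bypassed.

Let $Z_0$ consist of the irregular vertices, the bypassed vertices, and their tree neighbors. Removing the first two kinds from the trees leaves $O(h)$ paths, so $|Z_0|=O(h)$. We record the following fact.

$(\ast)$ *If a path of $G$ joins $v\in\partial\setminus Z_0$ to another vertex $v'\in\partial$ and has no inner vertex in $\partial$, then $vv'$ is a rung or a tree edge.*

Indeed, unless the path is a rung, it stays on one side. To go beyond a neighboring cell $A_u$, it would have to cross $A_u-u$, and $u$ would be bypassed.

A *frame* is a set $Z$ with $Z_0\subseteq Z\subseteq\partial$. Removing it from the trees leaves at most $|Z|$ paths, called its *threads*. A *segment* is a subpath of a thread. The *nodes* of $Z$ are its threads and its single vertices.

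A *fork* is a segment, called its *center*, with two specified rungs whose other ends lie in different nodes. We call these two vertices the *ends* of the fork.

Root each tree at a vertex of $Z_0$. Join each vertex that has children to a child with the most descendants. This splits the trees into paths, which we call *legs* (the heavy paths of Sleator and Tarjan, 1983). The *level* of a leg is the number of other legs met on the way to the root, and it is less than $L$. There are at most $|Z|$ legs, and every node lies in one leg. Subtrees that start on distinct legs of equal level are disjoint.

### B.2. Two ways of freeing forks

**Lemma 2.** *Let $T_1,\dots,T_m$ be disjoint blue subtrees, each consisting of a nonroot vertex and all its descendants. Suppose that $k$ forks have disjoint red centers, and that for each fork some $T_i$ contains exactly one of its ends. Then $k\le2h+4m$.*

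*Proof.* Select each $T_i$ independently with probability $1/2$. For some outcome, at least $k/2$ forks have exactly one end in the selected subtrees. Keep these forks, contract their centers, and group the centers by the selected subtree containing that end.

While there are several groups, take a shortest path of the red tree between centers in different groups, and merge those groups. Such a path contains no third center. These paths and the subtrees they join form a connected set containing at most $2m$ centers. If there was only one group, take its subtree as this set.

The unselected part of the blue tree is also connected. All other kept centers are free, so (6) applies. ∎

Put $\kappa=C_0L^5$, where $C_0$ is a sufficiently large absolute integer.

**Lemma 3.** *Consider $k$ forks with disjoint red centers, and a family of disjoint tree paths, called blocks. Each fork has its center in a red block and both ends in one blue block; we say that these blocks carry it. Let $K,Q\ge1$ and $D=64K^2\kappa$. Suppose that, for some $\mu_1,\mu_2>0$:*

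*(a) there are at most $Kk/\mu_1$ red blocks, each carrying at most $\mu_1$ forks;*

*(b) there are at most $Kk/\mu_2$ blue blocks, each carrying at most $\mu_2$ forks;*

*(c) each blue block has at most $Q$ marked edges, and each fork is assigned a marked edge that separates its ends;*

*(d) no pair of blocks carries more than $\min(\mu_1,\mu_2)/D$ common forks.*

*Then $k\preceq Qh$.*

*Proof.* Put $\mu=\max(\mu_1,\mu_2)$ and $d=8K\kappa$.

*Step 1: highly connected classes.* Join two blocks when they carry a common fork. Repeat the following operations, deleting the forks of every deleted block.

1. Delete a red block with fewer than $\mu_1/(8K)$ remaining forks, or a blue block with fewer than $\mu_2/(8K)$.
2. If operation 1 is unavailable, delete a set of fewer than $\kappa$ blocks that disconnects a component.

Operation 1 loses at most $k/4$ forks in total. When it is unavailable, every block has at least $d$ neighbors by (d). Each component created by operation 2 therefore has at least $d/2$ blocks of each color.

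Any two components created in this way are nested or disjoint. Each use of operation 2 increases the number of minimal ones by at least one. It is thus used at most $2Kk/(d\mu)$ times, and it loses at most $2K\kappa k/d=k/4$ forks.

So at least $k/2$ forks survive. The final components, called *classes*, are $\kappa$-connected, and there are at most $Kk/(d\mu)$ of them. From now on, blocks and forks are the surviving ones.

In a blue block with $f$ forks, order the forks by their marked edges. Call all but the first and last $\lfloor f/4\rfloor$ of them *central*. At least $k/4$ forks are central. The marked edge of a central fork divides its block into two parts, and each part contains an end of at least $f/4$ forks. By (d), each part is adjacent to at least $d/4\ge2\kappa$ red blocks of the class.

*Step 2: connections between classes.* In the red tree, identify all red blocks of each class to one point. Take a spanning tree of the resulting graph, rooted at a fixed class. Each of its edges at a class enters a particular red block, which we call a *port*.

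In each class, protect the port of the parent edge and the port of the edge to a child with the most descendants. A path from a class to the root then uses at most $L$ unprotected ports, none of them in that class. Do the same in the blue tree, with the same root class.

At most $4\mu\cdot Kk/(d\mu)\le k/8$ forks are carried by protected blocks. Call the other central forks *eligible*. There are at least $k/8$ of them.

*Step 3: random labels.* Independently give each unprotected block the label 1, 2 or 3, each with probability $\rho=1/(24L)$, and otherwise no label. We claim that, with probability at least $1-1/n$, the following hold in every class for $a=1,2$.

- The blocks labeled $a$ induce a connected graph.
- Every block, and each of the two parts defined by a central fork, is adjacent to a block of the class labeled $a$.

The second property follows from the degree bounds and a union bound. For the first, we use the layering argument of Censor-Hillel et al. (2014). The unprotected blocks of a class form a $(\kappa-4)$-connected graph. Generate the set labeled $a$ as a union of $L+1$ independent samples of density $\rho'\ge\rho/(L+1)$. The first sample is dominating, except with probability at most $ne^{-\rho'(\kappa-4)}$.

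Suppose that the current union is dominating and disconnected, and fix one of its components. By Menger's theorem, $\kappa-4$ paths with disjoint interiors outside the union lead from this component to the others. On each path, take the last inner vertex adjacent to the component, together with its successor. By domination, this pair joins the component to another one. So the next sample merges the component with another, except with probability at most $e^{-\rho'^2(\kappa-4)}$.

No new components arise, so their number is at least halved in each round. Since $\rho'^2\kappa\ge cC_0L$, a union bound proves the claim.

*Step 4: free centers.* Call a class *linked* if all ports on its two paths to the root are unlabeled. This has probability at least $1-6\rho L=3/4$, independently of the labels in that class.

In each blue block, choose a marked edge uniformly at random. An eligible fork *succeeds* if both its blocks have label 3, its marked edge is chosen, and its class is linked. Since $k\le n$, some outcome satisfies Step 3 and has at least $3k\rho^2/(32Q)-1$ successes.

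Consider the union of the blocks labeled 1, the unlabeled red blocks, and the red vertices outside all blocks. One component $U_1$ of this union contains the blocks labeled 1 of every linked class. Define $U_2$ in the same way from label 2 and the color blue. These two sets are disjoint, and both avoid the blocks labeled 3.

Split each blue block carrying a successful fork at its chosen edge. Add one part to $U_1$ and the other to $U_2$. Both sets stay connected by Step 3. The successful centers are now free, and (6) completes the proof. ∎

### B.3. Claws and zigzags

A *claw* is a segment with rungs to at least three different nodes. A *zigzag* consists of a red segment and a blue segment that are joined by a rung, each having rungs to at least two different nodes.

**Lemma 4.** *For every frame $Z$, a family of vertex-disjoint claws, or of vertex-disjoint zigzags, has size $\preceq h+|Z|$.*

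*Proof.* For a claw, fix three rungs to different nodes. Any two of them give a fork. For a zigzag, fix a joining rung and complete it to one fork centered on each segment.

*Step 1: forks across legs.* Suppose that the ends of a fork lie on different legs. Take the leg of higher level, or either leg if the levels agree. The subtree starting at the top of that leg contains exactly one end. Lemma 2, applied to each color and level, shows that $\preceq h+|Z|$ members of the family have such a fork. Discard them, and let $k$ members remain. Each remaining member uses one red leg and one blue leg.

*Step 2: regularization.* The *load* of a leg is the number of members using it, rounded up to a power of two. After exchanging colors if necessary, at least $k/2$ members are claws with a red center, or zigzags whose red load is at least their blue load. Represent each of these by its fork with a red center, using the outermost two ends in the case of a claw.

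Number the nodes along each blue leg consecutively. The *hub* of a fork is the smallest dyadic interval of nodes that contains both ends, truncated at the end of the leg. The two ends lie in different halves of the hub. Mark the tree edge between the halves. Define the load of a hub by counting its forks and rounding up as before.

Classify the forks by six quantities: the levels of their two legs, the red and blue loads $\ell_1,\ell_2$, the dyadic length of the hub, and its load $w$. Some group contains at least $k/\Lambda$ forks, where $\Lambda=128L^6$. Keep that group. It uses at most

$$2k/\ell_1\text{ red legs},\qquad2k/\ell_2\text{ blue legs},\qquad\min(2k/w,|Z|)\text{ hubs},$$

and its hubs are disjoint. Put

$$K=8\Lambda,\qquad D=64K^2\kappa,\qquad Q=8D.$$

These numbers are all $\preceq1$. If $w<Q$, then $k\le\Lambda Q|Z|$, so assume that $w\ge Q$.

In the direct constructions of Cases 2 and 3, we omit from each tree the legs of higher level than the chosen ones. The chosen legs then have no side branches.

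*Case 1: $\ell_2\le Qw$.* Each blue leg contains at most $2Q$ hubs. On each leg, keep the hub with the most forks. The subtrees starting at the lower halves of these hubs are disjoint. Lemma 2 gives $k/(2Q\Lambda)\le2h+4|Z|$.

*Case 2: $\ell_1,\ell_2>Qw$.* Divide the red legs into blocks of $Qw$ centers and the blue legs into blocks of $Q$ hubs, allowing one smaller block per leg. There are at most $4k/(Qw)$ blocks of each color.

Call a pair of blocks *heavy* if it carries more than $Qw/D=8w$ forks. If at least half of the forks are outside heavy pairs, Lemma 3 applies to those forks with $\mu_1=\mu_2=Qw$, and we are done.

Otherwise there are at least $k/(2\Lambda Qw)$ heavy pairs. Each block lies in fewer than $D$ of them, so we can choose at least $k/(4\Lambda QDw)$ heavy pairs that share no block.

Take one such pair $(I,J)$, with $I$ red, and order its centers along $I$. Among the first $4w$, some $r\ge4w/Q\ge4$ centers $a_1,\dots,a_r$ share a hub. Among the next $4w$, at least $3w>Q$ belong to other hubs. Two of these, $a'$ followed by $a''$, share a hub.

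The marked edges of the two hubs divide $J$ into a middle part $J_0$ and outer parts $J_1,J_2$. Name the outer parts so that each $a_i$ is adjacent to $J_0$ and $J_1$, while $a',a''$ are adjacent to $J_0$ and $J_2$. Make two replacements.

- In the red tree, replace the part of $I$ strictly between $a_1$ and $a''$ by $J_0$.
- In the blue tree, replace $J_0$ by the part of $I$ from $a_r$ to $a'$, inclusive.

Both sides remain connected, and $a_2,\dots,a_{r-1}$ become free. There are $r-2\ge2w/Q$ of them. Doing this in all chosen pairs gives $h\ge k/(2\Lambda Q^2D)$.

*Case 3: $\ell_1\le Qw<\ell_2$.* By Step 2, this occurs only for claws. Take the red legs and the hubs as blocks, with $\mu_1=\ell_1$ and $\mu_2=w$. Call a pair heavy if it carries more than $\min(\ell_1,w)/D$ forks. As before, Lemma 3 applies unless at least half of the forks lie in heavy pairs.

Since $\min(\ell_1,w)\ge\ell_1/Q$, each red leg lies in fewer than $QD$ heavy pairs. Keep its heaviest pair. At least $k/(2\Lambda QD)$ claws remain, and each red leg now serves one hub.

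Fix a hub, and write $b<b'<b''$ for the three ends of a claw along it. Orient the hub so that $b'$ lies in the first half for at least half of its claws, and drop the others. Let $Y$ be the first node that contains the end $b$ of two claws. Drop the claws with $b$ before $Y$, or all the claws if no such node exists. This last step loses at most one claw per node.

If claws remain, let $J_0$ be the part of the first half that follows $Y$. Every remaining center is adjacent to $J_0$ through $b'$, and to the second half through $b''$. Choose a red leg with a remaining center, and let $a$ be its remaining center nearest the root. Choose another remaining center $a'\ne a$ adjacent to $Y$.

- On the red side, remove the legs serving this hub, except for the initial part of the chosen leg down to $a$. Attach $J_0$ to $a$.
- On the blue side, replace $J_0$ by $a'$.

Both sides remain connected, and all other remaining centers become free. Doing this in every hub gives $h\ge k/(4\Lambda QD)-4|Z|$. ∎

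### B.4. Narrow paths

We use the following theorem of Kaiser (1997). Suppose that each member of a finite family is a union of at most two intervals of a line, and that no $k+1$ members are pairwise disjoint. Then some $3k$ points meet all members. We apply it with the threads laid out on one line. Thus a bound on disjoint configurations of one or two segments lets us enlarge the frame to meet all such configurations.

A *cross* is a red segment and a blue segment whose connecting rungs include a strictly increasing pair and a strictly decreasing pair, with respect to the orders along the two segments. This does not depend on how the segments are oriented. A *twist* is a red segment and a blue segment that together contain two disjoint crosses.

After orienting its segments suitably, a twist contains red vertices $a_1<a_2<a_3<a_4$ and blue vertices $b_1<b_2<b_3<b_4$ with rungs

$$a_1b_2,\qquad a_2b_1,\qquad a_3b_4,\qquad a_4b_3.$$

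Exchanging the colors of the open intervals $(a_1,a_4)$ and $(b_1,b_4)$ keeps both sides connected. Disjoint twists allow independent exchanges, so there are at most $h$ disjoint twists. Enlarge $Z_0$ to a frame $Z_1$ of size $O(h)$ that meets all twists of $Z_0$.

Disjoint crosses of $Z_1$ use distinct pairs of threads. Any three that are consecutive along a red thread therefore span a claw. By Lemma 4, there are $\preceq h$ disjoint crosses of $Z_1$. Using this bound, and then Lemma 4 three more times, choose frames $Z_1\subseteq Z_2\subseteq\dots\subseteq Z_5$ such that

- $Z_2$ meets all crosses of $Z_1$;
- $Z_3$ meets all zigzags of $Z_2$;
- $Z_4$ meets all claws of $Z_3$;
- $Z_5$ meets all claws of $Z_4$, and $|Z_5|\preceq h$.

The *shadow* of a segment $I$ on a node is the smallest subpath of that node containing the ends of all rungs from $I$ to the node. Let $I$ lie in a thread $F$ of $Z_2$, and let $J$ be its shadow on a node of $Z_2$ or of a later frame. Then:

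$(\ast\ast)$ *An inner vertex of $J$ has no rung to $F\setminus I$.*

Such a rung would form an increasing pair with a rung from $I$ to one end of $J$, and a decreasing pair with a rung from $I$ to the other end. This would give a cross that avoids $Z_2$.

Now let $I$ be a segment of $Z_5$, contained in the thread $F$ of $Z_2$. Its rungs reach at most two nodes of $Z_4$. Take its shadows on these nodes.

If such a shadow $J$ has an inner vertex, then it is a segment of $Z_4$. Its rungs therefore reach at most two nodes of $Z_3$, one of which contains $I$. If there is a second such node and it is not contained in $F$, let $I'$ be the shadow of $J$ on it. By $(\ast\ast)$, every rung at an inner vertex of $J$ ends in $I$ or $I'$.

If $I'$ has an inner vertex, then it is a segment of $Z_3$. The segment $J$ has rungs to two nodes of $Z_2$, and $(I',J)$ is not a zigzag of $Z_2$. So all rungs from $I'$ go to the thread of $Z_2$ containing $J$. By $(\ast\ast)$, those at inner vertices of $I'$ end in $J$.

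Let $U$ be the union of $I$ and these at most four shadows. Let $S$ be the set of end vertices of these paths. Then $|S|\le10$ and $U\cap F=I$. Every vertex of $U\setminus S$ lies outside $Z_0$ and has all its neighbors in $\bar G$ inside $U$. By $(\ast)$, a path of $G-S$ starting in $U\setminus S$ meets $\partial$ only in $U\setminus S$.

Finally, take a thread $v_1,\dots,v_r$ of $Z_5$ with $r\ge2$. Join $v_2$ to $v_r$ by a path $P$ inside $A_{v_2}\cup\dots\cup A_{v_r}$. By $(\ast)$, it visits $v_2,\dots,v_r$ in order.

For $2<i<r$, apply the construction above to $I=\{v_1,\dots,v_i\}$. Then $P\cap S=\{v_i\}$. One component of $P-v_i$ contains $v_2\in U\setminus S$, and the other contains $v_{i+1}\notin U$. So $S$ separates the two components, and $P$ is narrow.

These paths, the first vertices of the threads, and the vertices of $Z_5$ are disjoint and cover $\partial$. There are at most $3|Z_5|\preceq h$ of them. ∎

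## Appendix C. Proofs of Theorems 2–4

### C.1. Proof of Theorem 2

Fix $s$ covariates and a division of the chain into $m$ intervals. The corresponding fitted vectors, together with the true mean vector, span a space of dimension at most $2sm$. There are at most $p^sn^m$ such spaces.

For a projection $\Pi$ of rank $q$, the bound $\|\Pi\boldsymbol\epsilon\|_2^2\le\sigma^2(2q+3x)$ fails with probability at most $e^{-x}$. Take $x=3sm\log(2np)$. With probability at least $1-1/(np)$, we get $2\|\Pi\boldsymbol\epsilon\|_2^2\le\lambda_1m$ for all these spaces and all $m$.

Let $\mathbf e$ have entries $\mathbf x_i^T(\hat{\mathbf b}_i-\mathbf b_i)$. Comparing $\hat{\mathbf B}$ with $\mathbf B$ in (3) gives

$$\|\mathbf e\|_2^2\le2\boldsymbol\epsilon^T\mathbf e+\lambda_1\{m(\mathbf B)-m(\hat{\mathbf B})\}\le\tfrac12\|\mathbf e\|_2^2+\lambda_1m(\mathbf B).$$

By Theorem 1, $m(\mathbf B)\le1+\sum_{j\in\mathcal J}\operatorname{cut}(\pi_j)\preceq\Delta$. ∎

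### C.2. Proof of Theorem 3

Put $\boldsymbol\theta_\psi=\mathbf B^T\psi$. Each link lies within at most $L$ of the intervals defining $\Psi$. Hence

$$\sum_\psi\|\boldsymbol\theta_\psi\|_0\le\sum_{j\in\mathcal J}\{1+L\operatorname{cut}(\pi_j)\}\preceq\Delta.\tag{7}$$

For fixed $\psi$, let $\mathbf v_i=\psi_i\mathbf b_i-\boldsymbol\theta_\psi/n$. Then $\sum_i\mathbf v_i=0$ and $\sum_i\|\mathbf v_i\|_2^2\le M^2$, and

$$\mathbf z_\psi-\hat{\boldsymbol\Sigma}\boldsymbol\theta_\psi=\sum_i\mathbf x_i(\mathbf x_i^T\mathbf v_i+\psi_i\epsilon_i).$$

This sum has mean zero. In each coordinate, its terms are independent, with sub-exponential norms at most $C\nu^2(\|\mathbf v_i\|_2+\sigma|\psi_i|)$. Bernstein's inequality and a union bound give

$$\max_\psi\|\mathbf z_\psi-\hat{\boldsymbol\Sigma}\boldsymbol\theta_\psi\|_\infty\le\lambda_2/2$$

with probability at least $1-1/(np)$.

Under Assumption 2 and the sample size condition, the restricted eigenvalue theorem of Rudelson and Zhou (2013) applies. With probability at least $1-2e^{-c_\nu n}$, it gives $\mathbf v^T\hat{\boldsymbol\Sigma}\mathbf v\ge c_\nu\|\mathbf v\|_2^2$ whenever $\|\mathbf v_{S^c}\|_1\le3\|\mathbf v_S\|_1$ for some $|S|\le s$.

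Let $\mathbf v=\tilde{\boldsymbol\theta}_\psi-\boldsymbol\theta_\psi$, and let $S$ be the support of $\boldsymbol\theta_\psi$. On these two events, (4) implies

$$0\le\mathbf v^T\hat{\boldsymbol\Sigma}\mathbf v\le\lambda_2(3\|\mathbf v_S\|_1-\|\mathbf v_{S^c}\|_1).$$

Thus $\|\mathbf v\|_2^2\le9\lambda_2^2|S|/c_\nu^2$. Summing over $\psi$, and using orthonormality and (7), gives the error bound. The selection statement follows because every column is estimated to within $\delta$. ∎

### C.3. Proof of Theorem 4

Let $\mathcal S$ be the set of vectors in $\{1,2\}^n$ that are constant on the clusters of some member of $\mathcal P_R$. The binary digits of the cluster labels determine a partition, so $|\mathcal P_R|\le|\mathcal S|^L$.

For $d\in\{1,2,4,\dots,2^{L-1}\}$, consider the subsets of $\mathcal S$ that lie in a Hamming ball of radius $d$ and have pairwise distances greater than $d/2$. Choose $d$ and such a subset of the largest possible size, written $2^\gamma$.

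Within $\mathcal S$, every ball of one of these radii is covered by $2^\gamma$ balls of half the radius. Therefore $|\mathcal S|\le2^{\gamma L}$, and

$$\gamma\ge H_R/L^2.$$

In particular the subset has at least two elements. Also $2^\gamma\le(n+1)^d$, so $\gamma\le dL$.

Use these vectors, multiplied by $a$, as the first column of $\mathbf B$, where

$$a^2=c_1\min(\sigma,M)^2\frac{\gamma}{dL}$$

and $c_1\le1/4$ is a small absolute constant. The entries are at most $M$. The pairwise Kullback–Leibler divergences are at most $a^2d/\sigma^2\le c_1\gamma$. In either loss, the pairwise squared distances are at least $a^2d/(2n)$.

Fano's inequality, or the two-point bound if $\gamma=1$ (Tsybakov, 2009, Chapter 2), shows that every test among these hypotheses errs with probability at least $c$ under one of them. So every estimator has loss at least

$$\frac{a^2d}{8n}\ge\frac{c\min(\sigma,M)^2H_R}{L^3n}$$

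with probability at least $c$ under one of them. ∎
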